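# The Price of Fairness on a Single Trajectory: All Growth Exponents of the Gap Between Expected Scalarized Return and Scalarized Expected Return

Claude

*Autonomous unpublished manuscript*

## Abstract

We study egalitarian welfare over $T$ steps of a finite communicating multi-objective Markov decision process (MOMDP). We ask how far the best expected scalarized return (ESR) falls below the best scalarized expected return (SER). We prove that the set of possible growth exponents of this gap is exactly
$$[0,\tfrac18]\;\cup\;\{\tfrac14\}\;\cup\;\{\tfrac12\}.$$
The proof introduces the *depth* $k$ of an MOMDP, an invariant computable by linear programming. We give a policy whose gap is $O(T^{2^{-k}})$ for finite depth and $O(\log\log T)$ for infinite depth, which is the generic case. Its computation per step is polynomial in $\log T$ and the input size, for any number of objectives. Each bound is attained, and the bounds for depths one and two are tight on every instance.

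## 1 Introduction

An agent in an MOMDP collects a vector $\mathbf R$ of total rewards, one for each of $d$ objectives. Given a welfare function $W$, it can maximize the SER $W(\mathbb E\mathbf R)$ or the ESR $\mathbb E\,W(\mathbf R)$ [17]. For concave $W$ the first is a convex program, but it promises fairness only on average over many runs. The second asks for fairness on the run that actually occurs.

Peng, Tian and Fain [15] approximate ESR by conditioning on accumulated reward, in time exponential in $d$. They observe that an SER-optimal policy can be worthless for ESR, and they leave many objectives and random rewards as open directions. We ask how much of the difference between the two criteria is unavoidable, and how much an efficient policy can recover. We focus on egalitarian welfare, $W(\mathbf R)=\min_iR_i$. Smooth welfare has a bounded gap for a simple reason, given in Section 5.

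**Motivation.** Take the two-neighborhood taxi of [15] and make its rides random. A step spent serving a neighborhood earns one unit for that neighborhood with probability $1/2$. A step spent changing neighborhoods earns nothing. Splitting the day in half leaves an imbalance of order $\sqrt T$. A driver who watches the totals can reserve time to correct this, and then correct the correction. The optimal loss turns out to be $\Theta(\log\log T)$.

In other environments a correction may disturb something that cannot be corrected. Removing an imbalance of $\sqrt T$ takes about $\sqrt T$ steps, and their noise has size $T^{1/4}$. One more layer of correction gives $T^{1/8}$.

From this point a different strategy competes. The agent can leave an imbalance alone and gamble that further noise will remove it. The odds depend continuously on the geometry of the noise, and so does the exponent.

**Contributions.** We (i) define the depth of an MOMDP, (ii) give an efficient policy whose loss is governed by the depth, (iii) prove lower bounds, and (iv) determine all possible exponents.

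| Depth $k$ | Gap on every instance | Examples |
|---|---|---|
| $1$ | $\Theta(T^{1/2})$ | attained |
| $2$ | $\Theta(T^{1/4})$ | attained |
| $3\le k\le d-1$ | $O(T^{2^{-k}})$ | attained for each $k$ |
| $\infty$ | $O(\log\log T)$, and $O(1)$ if unichain | the taxi has $\Theta(\log\log T)$ |

Every exponent in $(0,1/8]$ occurs already with one state and six objectives.

## 2 Related Work

The closest algorithmic work is [15]. Its guarantee holds in every MOMDP and at every horizon, for constant $d$. Ours allows any $d$, but concerns long horizons in communicating MOMDPs. Rohwedder and Zenklusen [16] give multiplicative approximations for submodular trajectory objectives, a class that excludes egalitarian welfare. Cheung [9] and Agarwal and Aggarwal [1] study learning with concave functions of average reward. Mutti et al. [14] bound the difference between finite-trial and infinite-trial objectives by concentration. In our setting, concentration alone gives a gap of $O(\sqrt T)$.

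The closest rates come from online allocation with finitely many arrival types. There the loss against the linear program is bounded for nondegenerate instances [12] and can be of order $\sqrt T$ for degenerate ones [5]; see also [20]. Balseiro and Xia [2] obtain bounded regret against the hindsight optimum for egalitarian welfare. In these models arrivals are the only randomness, so a correction adds no noise of its own. Besbes, Kanoria and Kumar [3] obtain intermediate exponents from a continuum of arrival types. To our knowledge, neither intermediate nor forbidden exponents were known for finite MOMDPs.

We borrow several ideas:

- Schedules with $\log\log T$ rounds appear in [2, 5, 8].
- Our definition of depth is modeled on facial reduction [4], which also produces exponents $2^{-k}$ in Sturm's error bounds [19].
- Lemma 5(a) is a weak-type inequality in the manner of Burkholder [6].
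- The use of harmonic functions for exit from a wedge is classical [7, 10, 18].

## 3 Preliminaries

A finite MOMDP has states $\mathcal S$, a start state $s_1$, and a finite set $\mathcal E$ of state-action pairs. Playing $e\in\mathcal E$ draws a next state and a reward in $\mathbb R^d$ from a known, finitely supported joint law. We write $\bar r_e$ for the mean reward. Policies may be randomized and may depend on the history and on $T$. Let $\mathbf R$ be the undiscounted total reward over $T$ steps.

**Definition 1.** The *gap* and its *exponent* are
$$G(T)=\underbrace{\max_\pi\min_i\mathbb E^\pi R_i}_{\mathrm{SER}_T}-\underbrace{\max_\pi\mathbb E^\pi\min_iR_i}_{\mathrm{ESR}_T}\ \ge0,\qquad \alpha=\limsup_{T\to\infty}\frac{\log(1+G(T))}{\log T}.$$

**Assumptions.** Every MOMDP below is *communicating*: each state can be reached from each other state under some policy. Without this assumption, a single irreversible coin flip can make $G$ linear. An MOMDP is *unichain* if each deterministic stationary policy has one recurrent class.

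Random rewards are only a convenience. Storing each reward in the state and paying it one step later changes $G$ by $O(1)$, and a common affine map puts all rewards in $[0,1]$. Our examples therefore also exist in the model of [15]. A minimum of finitely many linear forms, such as generalized Gini welfare, is covered by treating each form as an objective.

Positive constants $c,C$ may change from line to line. They depend on the MOMDP, but not on $T$ or the policy. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^{24})^{1/24}$.

## 4 Modeling Optimality

A *flow* is a vector $x\in\mathbb R^{\mathcal E}_{\ge0}$ whose expected inflow equals its outflow at every state. Its *length* is $\operatorname{len}(x)=\sum_ex_e$. The long-run value is given by the linear program
$$v=\max\Big\{\min_i\textstyle\sum_ex_e\bar r_{e,i}\ :\ x\text{ is a flow of length }1\Big\}.$$

We record transitions and rewards in the space $\mathbb R^{\mathcal S}\times\mathbb R^d$. A step from $s$ to $s'$ with reward $r$ has *increment* $(\mathbf e_{s'}-\mathbf e_s,\ r-v\mathbf 1)$. Let $c_e$ be the mean increment of $e$.

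For each objective $i$ we add a slack column, whose only increment is $c_i=(0,-\mathbf e_i)$. Let $\mathcal J=\mathcal E\sqcup\{1,\dots,d\}$ be the set of all *columns*, and let $u=(0,\mathbf 1)$.

Along a trajectory, let $n_e$ count the plays of $e$, and let $n_i=R_i-\min_lR_l$. The *loss* is $g=vT-\min_lR_l$. Let $M_t$ be the martingale that sums the increments minus their conditional means. Adding up all increments gives
$$\sum_{j\in\mathcal J}n_jc_j+M_T+gu=(\mathbf e_{s_{T+1}}-\mathbf e_{s_1},\,0).\tag{1}$$

A *circulation* is a vector $x\in\mathbb R^{\mathcal J}_{\ge0}$ with $\sum_jx_jc_j=0$. Up to scaling, the nonzero circulations are exactly the optimal solutions of the linear program, together with their slacks. For $B\subseteq\mathcal J$, let $\operatorname{core}(B)$ be the union of the supports of all circulations supported in $B$.

**Definition 2 (Depth).** Put $F_1=\operatorname{core}(\mathcal J)$. For $m\ge1$, put
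$$L_m=\operatorname{span}\big(\{u\}\cup\{c_j:j\in F_m\}\big),$$
$$B_m=\{j\in F_m:\text{every possible increment of }j\text{ lies in }L_m\},\qquad F_{m+1}=\operatorname{core}(B_m).$$
The *depth* is $k=\sup\{m:F_m\neq\emptyset\}$.

Informally, the columns of $F_1$ are free to use, and $L_m$ contains the disturbances that $F_m$ can correct. The set $F_{m+1}$ supports the optimal flows whose own noise can be corrected by $F_m$.

We call $\Phi=\sum_{j\notin F_1}n_j$ the *waste*. The next lemma says that waste and loss are equivalent. All lemmas are proved in the appendix.

**Lemma 1.** $\mathrm{SER}_T=vT+O(1)$. Moreover, every policy satisfies $c\,\mathbb E\Phi-C\le\mathbb Eg\le C\,\mathbb E\Phi+C$.

**Lemma 2.**

(a) Either $k\le d-1$, or $k=\infty$ and $F_{d+1}=F_d$.

(b) For rational data, $k$ and $F_1,\dots,F_d$ are computable in polynomial time.

(c) For almost every $\vartheta\in\mathbb R^d$, adding $\vartheta$ to all rewards gives $k=\infty$.

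Finite depth therefore comes from exact ties, such as symmetries among the objectives.

## 5 Computing Near-Optimal Policies

Our policy issues *requests*. A request is a vector $z\in\mathbb R^{\mathcal J}_{\ge0}$ whose restriction to $\mathcal E$ is a flow. Its length is the length of that flow.

To *execute* $z$, write its flow as $\sum_am_a\mu_a$ with at most $|\mathcal E|$ terms. Here each $\mu_a$ is the stationary law of a recurrent class of a deterministic stationary policy. For each $a$, travel to that class and follow its policy for $\lceil m_a\rceil$ steps. Then *write off* the surplus $z_i$ of each objective $i$. Writing off is only bookkeeping.

Travel follows shortest paths in the graph of possible transitions. If $k=\infty$ and the pairs of $F_d$ strongly connect their states, travel from those states uses only these pairs.

**Lemma 3.** The decomposition exists and, for rational data, can be computed in polynomial time. Execute $z$ from any state. Let $\kappa$ be the number of travel steps, and let $\xi$ be the collected reward minus $\sum_ez_e\bar r_e$. The duration lies between $\operatorname{len}(z)$ and $\operatorname{len}(z)+|\mathcal E|+\kappa$, and
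$$\|\kappa\|\le C,\qquad|\mathbb E\xi|\le C,\qquad\|\xi\|\le C\big(1+\sqrt{\operatorname{len}(z)}\big).$$

The policy keeps a *ledger* $D$. This is the reward collected minus the reward written off since the last reset, projected orthogonally onto $\mathbf 1^\perp$. Let
$$H_m=\{y\in\mathbf 1^\perp:(0,y)\in L_m\},$$
and let $\Pi_m$ be the orthogonal projection onto $H_m$.

Choose a circulation $x^{(m)}$ supported on $F_m$ with all entries there at least $1$. Choose also a linear map $A_m:H_m\to\mathbb R^{F_m}$ with $\sum_j(A_my)_jc_j\in(0,-y)+\mathbb Ru$. Then
$$\operatorname{Fix}_m(y)=A_my+\max_j|(A_my)_j|\cdot x^{(m)}$$
is a request supported in $F_m$, of length at most $C|y|$. Apart from the error $\xi$ of Lemma 3, executing it changes the ledger by $-y$. In the same sense, executing a circulation leaves the ledger unchanged.

**Lemma 4.** Suppose that since the last reset all write-offs used columns of $F_{m+1}$, and all but $\kappa$ steps used pairs of $F_{m+1}$. Then $|D-\Pi_mD|\le C(1+\kappa)$.

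**Algorithm 1 (Cascade).** Let $x$ be $x^{(\min(k,d))}$ scaled to length $1$, and set $D=0$. While the number $t$ of remaining steps is at least $8$, play the following round.

1. If $k<\infty$, reset $D$ to $0$.
2. Execute $(t-\lfloor t^{2/3}\rfloor)\,x$.
3. If $k<\infty$, execute $\operatorname{Fix}_m(\Pi_mD)$ for $m=k-1,\dots,1$, each time with the current $D$.
4. If $k=\infty$, execute $\operatorname{Fix}_d(\Pi_dD)$.

Stop at the horizon, and play any steps left after the loop arbitrarily.

**Theorem 1 (Guarantee of Cascade).** The expected egalitarian welfare of Cascade is at least
$$\mathrm{SER}_T-\begin{cases}O(T^{2^{-k}})&\text{if }k<\infty,\\ O(\log\log T)&\text{if }k=\infty,\\ O(1)&\text{if }k=\infty\text{ and the MOMDP is unichain.}\end{cases}$$
For rational data, its preprocessing and its computation per step are polynomial in the input size and $\log T$.

*Proof.* For the analysis, let a round finish even if it passes the horizon. A round starting with $t$ steps left leaves $t'\le t^{2/3}\le t/2$. So there are $O(\log\log T)$ rounds, and $\sum1/t\le1$ over them.

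Call a round *good* if $t'\ge t^{2/3}/2$ and, when $k=\infty$, it ends with $|\Pi_dD|\le\sqrt{t'}$. Condition on the history at the start of a round whose predecessors were all good.

Suppose $k<\infty$. After step 2, Lemma 3 gives $\|D\|\le C\sqrt t$. Before the correction at level $m$, all requests of this round were supported in $F_{m+1}$, so $\|D-\Pi_mD\|\le C$ by Lemma 4. By Lemma 3 and Jensen's inequality, the ledger $D'$ after the correction satisfies
$$\|D'\|\le C\big(1+\sqrt{\|D\|}\big).$$
The round thus ends with $\|D\|\le Ct^{2^{-k}}$.

Suppose $k=\infty$. The round starts with $|\Pi_dD|\le\sqrt t$. By Lemma 3, $\|\Pi_dD\|\le C\sqrt t$ after step 2, and $\|\Pi_dD\|\le Ct^{1/4}$ after step 4.

In both cases $\|t'-t^{2/3}\|\le C\sqrt t$. By Markov's inequality for the 24th moment, the round is bad with probability at most $Ct^{-2}$.

Let $\sigma$ be the start of the first bad round, or the end of the loop if there is none. Let $t_\sigma$ be the time then left. We get $\mathbb Et_\sigma\le8+C\,\mathbb E\sum1/t\le C$. Waste changes by at most $C$ per step, so it suffices to bound the expected waste at time $\sigma$.

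Let $w\ge0$ be the total written off by then, and let $\mathbf R$ be the reward collected by then. For $i\notin F_1$ we have $w_i=0$, so
$$n_i\le(\mathbf R-w)_i-\min_l(\mathbf R-w)_l.$$
The right side is at most twice the norm of the projection of $\mathbf R-w$ onto $\mathbf 1^\perp$. Pairs outside $F_1$ are played only while traveling.

If $k<\infty$, this projection is the sum of the final ledgers of the completed rounds. Each round contributes at most $Ct^{2^{-k}}$ in expectation, including travel. Round $l$ has $t\le T^{(2/3)^{l-1}}$, so the total is $O(T^{2^{-k}})$.

If $k=\infty$, the projection is $D$. Lemma 4 gives $|D|\le\sqrt{t_\sigma}+C(1+\kappa)$, where $\kappa$ counts all steps outside $F_d$. These are travel steps, so $\mathbb E\kappa=O(\log\log T)$.

Now let the MOMDP also be unichain. The pairs of $F_d$ are the support of a flow, so they divide their states into closed, strongly connected components. There is only one, since two would yield a policy with two recurrent classes. Only the first journey can then use pairs outside $F_d$, so $\mathbb E\kappa=O(1)$.

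Lemma 1 converts these bounds on waste into the stated bounds. For the running time, $x^{(m)}$, $A_m$ and $\Pi_m$ are found by linear programming and Gaussian elimination. There are $O(d\log\log T)$ requests, and each adds polynomially many bits to the ledger. ∎

**Remark (smooth welfare).** Let rewards lie in $[0,1]^d$, and let $W\ge0$ be concave and homogeneous of degree one. Let $\rho=\sum_ex_e\bar r_e$ maximize $W$ over flows of length $1$. Suppose $W$ is $C^2$ near $\rho$, as Nash welfare and the finite $p$-means are when $\rho>0$.

With $\lambda=\nabla W(\rho)$, we have $\lambda\cdot y-C|y-\rho|^2\le W(y)\le\lambda\cdot y$ on $[0,1]^d$. The flow $x$ also maximizes the scalar reward $\lambda\cdot r$, so the upper bound gives SER at most $TW(\rho)+O(1)$. The lower bound and Lemma 3 show that executing $Tx$ has ESR at least $TW(\rho)-O(1)$. The gap is therefore bounded.

## 6 Lower Bounds

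An adaptive policy may stop a source of noise at a favorable moment. The next lemma limits what it can gain by doing so.

**Lemma 5.** Let $(N_t)$ be a Euclidean martingale with $N_0=0$ and bounded increments. Some steps are marked, each before it is taken. On a marked step, the increment has conditional second moment at least a fixed positive constant. Let $U$ count the marked steps up to $T$.

(a) $\Pr(U\ge m)\le C\,\mathbb E|N_T|/\sqrt m$ for all $m\ge1$.

(b) If $\mathbb EU\ge cT$, then $\Pr(|N_T|\ge c'\sqrt T)\ge c'$ for a constant $c'>0$.

**Theorem 2.**

(a) Every MOMDP of depth $k\in\{1,2\}$ has $G(T)=\Theta(T^{2^{-k}})$.

(b) For every finite $k$, some MOMDP of depth $k$ has $G(T)=\Theta(T^{2^{-k}})$.

(c) The taxi with random rides has infinite depth and $G(T)=\Theta(\log\log T)$.

The upper bounds follow from Theorem 1. Parts (b) and (c) are proved in the appendix.

*Proof of (a).* We first note a separation fact. For each $B\subseteq F_1$ there is a linear functional $\psi_B$ such that
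$$\psi_B(u)=0,\qquad\psi_B(c_j)=0\ \text{ on }\operatorname{core}(B),\qquad\psi_B(c_j)\ge1\ \text{ on }B\setminus\operatorname{core}(B).$$
Indeed, if $j\in B\setminus\operatorname{core}(B)$, then $-c_j$ lies outside the cone generated by the columns of $B$. Farkas' lemma gives a functional that is nonnegative on this cone and equals $1$ at $c_j$. Such a functional must vanish on the core. Sum these functionals over $j$. Then subtract a multiple of the functional $\ell$ of Appendix A.1, which vanishes on the columns of $F_1$ and has $\ell(u)=1$.

Let $\Gamma_m$ be the orthogonal projection onto $L_m^\perp$. By (1),
$$|\Gamma_mM_T|\le C\Big(1+\sum_{j\notin F_m}n_j\Big).\tag{2}$$
Each column of $F_m\setminus B_m$ is a pair whose noise has a nonzero projection under $\Gamma_m$. So Lemma 5 applies to $\Gamma_mM$ with the plays of these pairs marked. Below, $o_P(\sqrt T)$ denotes a quantity that tends to zero in probability after division by $\sqrt T$.

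*Claim. If $k<\infty$, no sequence of policies with horizons $T\to\infty$ has $\sum_{j\notin F_k}n_j=o_P(\sqrt T)$.*

Suppose one does. Since $n_j\le CT$, we have $\mathbb E\sum_{j\notin F_k}n_j=o(T)$. The core of $B_k$ is empty, so applying $\psi_{B_k}$ to (1) and taking expectations gives
$$\mathbb E\sum_{j\in B_k}n_j\le C\Big(1+\mathbb E\sum_{j\notin B_k}n_j\Big).$$
Since $\sum_jn_j\ge T$, it follows that $\mathbb E\sum_{j\in F_k\setminus B_k}n_j\ge cT$ for large $T$. Lemma 5(b) now contradicts (2). This proves the claim.

Suppose that $G(T)=o(T^{2^{-k}})$ along a sequence of horizons, and take ESR-optimal policies. Lemma 1 gives $\mathbb E\Phi=o(T^{2^{-k}})$. For $k=1$ this contradicts the claim.

For $k=2$, inequality (2) gives $\mathbb E|\Gamma_1M_T|=o(T^{1/4})$. Lemma 5(a), together with the bound on $\mathbb E\Phi$, then gives $\sum_{j\notin B_1}n_j=o_P(\sqrt T)$. Applying $\psi=\psi_{B_1}$ to (1) yields
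$$0\le\sum_{j\in B_1\setminus F_2}n_j\le-\psi(M_T)+o_P(\sqrt T).$$
So the positive part of $\psi(M_T)/\sqrt T$ tends to zero in probability. It is bounded in $L^2$, so it also tends to zero in $L^1$. Since $\psi(M_T)$ has mean zero, the same holds for the negative part. Hence $\sum_{j\notin F_2}n_j=o_P(\sqrt T)$, contradicting the claim. ∎

By Lemma 2(a), this determines the exponent of every instance with at most three objectives. A unichain instance with $d\le3$ has gap $O(1)$, $\Theta(T^{1/4})$ or $\Theta(T^{1/2})$, and we can tell which in polynomial time.

## 7 The Spectrum of Exponents

We now build environments in which gambling pays. Fix $\theta\in[0,\pi/2)$, and define
$$\mathcal K=\{y\in\mathbb C:\operatorname{Re}y\ge0,\ |\operatorname{Im}y|\le\tan\theta\operatorname{Re}y\},\qquad\eta=\frac{\pi}{2\pi-2\theta}\in[\tfrac12,1).$$

The *wedge MOMDP* has one state. Its actions change three running totals $X\in\mathbb R$, $Y\in\mathbb C$ and $Z\in\mathbb R$:

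- **Idle** adds a fair random sign to $X$.
- **Steer** adds a chosen sign to $X$ and a uniformly random sixth root of unity to $Y$.
- **Repair** adds a chosen sixth root of unity to $Y$ and a fair random sign to $Z$.

The total rewards of the six objectives are
$$X,\qquad Z,\qquad-X-Z,\qquad\operatorname{Re}Y,\qquad(\tan\theta\operatorname{Re}Y\pm\operatorname{Im}Y)/\sqrt3.$$
The first three sum to zero, and idling has mean zero. Hence $v=\mathrm{SER}_T=0$ and $G(T)=\min_\pi\mathbb Eg$. The last three objectives are the inequalities defining $\mathcal K$, so
$$c\,g\le|X|+|Z|+\operatorname{dist}(Y,\mathcal K)\le C\,g.\tag{3}$$

Define $\varphi(re^{i\omega})=r^\eta\sin(\eta(\omega-\theta))$ for $\theta\le\omega\le2\pi-\theta$, and $\varphi=0$ on $\mathcal K$. This function is continuous, nonnegative and harmonic off $\mathcal K$. It is therefore subharmonic in the plane. Its gradient has norm at most $|y|^{\eta-1}$, so it is $\eta$-Hölder. Using also $\sin s\ge2s/\pi$ on $[0,\pi/2]$, we get, for $y\neq0$,
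$$c\operatorname{dist}(y,\mathcal K)\,|y|^{\eta-1}\le\varphi(y)\le C\operatorname{dist}(y,\mathcal K)^\eta.\tag{4}$$

**Lemma 6.** Let $(V_t)$ be an adapted process in $\mathbb C$ with $V_0=0$. At each step it either stays put or adds a fresh uniform sixth root of unity, with the choice made before the draw. Let $\sigma\le\tau\le T$ be stopping times.

(a) $\mathbb E\varphi(V_\tau)\ge\mathbb E\varphi(V_\sigma)-CT^{\eta/6}$.

(b) If $\theta>0$ and $V_t\notin\mathcal K$ for $\sigma\le t<\tau$, then $\mathbb E\varphi(V_\tau)\le\mathbb E\varphi(V_\sigma)+CT^{\eta/6}$.

**Theorem 3.** Let $\alpha_\theta=\dfrac{1-\eta}4=\dfrac{\pi-2\theta}{8(\pi-\theta)}$. For large $T$, the wedge MOMDP satisfies
$$c\,T^{\alpha_\theta}/\log T\ \le\ G(T)\ \le\ C\,T^{\alpha_\theta}\log^2T.$$

*Proof.* Draw the steering noise in advance, and let $S_n$ be the sum of its first $n$ terms.

*Lower bound.* Fix a policy. We may assume $\mathbb Eg\le T^{1/8}$. Let $N$ count its steering steps and $U$ its repairs. Lemma 5(a), applied to $Z$, and (3) give
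$$\Pr(U\ge m)\le C\,\mathbb Eg/\sqrt m.\tag{5}$$
In particular, $\mathbb EU=o(T)$.

We first show that the policy must steer. If $\mathbb EN\ge T/2$, then $N\ge T/4$ with probability at least $1/4$. Otherwise the expected number of idle steps is at least $T/3$. By Lemma 5(b), their total noise $I$ then has $|I|\ge c\sqrt T$ with probability at least $c$. Moreover, $N\ge|I|-|X|$ and $\mathbb E|X|=o(\sqrt T)$. In either case there is a constant $c_0>0$ with
$$\Pr(N\ge n)\ge c_0,\qquad n=\lceil c_0\sqrt T\rceil.$$

By Donsker's theorem, $n^{-\eta/2}\max_{j\le n}\varphi(S_j)$ converges in law to the maximum of $\varphi$ along a planar Brownian path. This maximum is almost surely positive. So for some $\delta>0$, the process $\varphi(S_j)$ reaches $\delta n^{\eta/2}$ by index $N$ with probability at least $c_0/2$. Apply Lemma 6(a) to the accumulated steering noise, from that hitting time capped at $T$. We obtain
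$$\mathbb E\varphi(S_N)\ge cT^{\eta/4}.$$

On the other hand, $\operatorname{dist}(S_N,\mathcal K)\le U+Cg$. By (5) and Markov's inequality, this distance exceeds $m\ge1$ with probability at most $C\,\mathbb Eg/\sqrt m$. It never exceeds $T$. By the maximal Azuma inequality, it exceeds $\sqrt T\log T$ with probability $O(T^{-2})$. So (4) gives
$$\mathbb E\varphi(S_N)\le C+C\,\mathbb Eg\int_1^{\sqrt T\log T}m^{\eta-3/2}\,dm\le C+C\,\mathbb Eg\;T^{\eta/2-1/4}\log T.$$
Comparing the two estimates gives $\mathbb Eg\ge cT^{(1-\eta)/4}/\log T$.

*Upper bound for $\theta=0$.* Idling is a circulation, and so is each pair of opposite steers or opposite repairs. Thus $L_1$ contains the $X$ and $Y$ directions, and $F_2$ contains Idle and both steers. Then $L_2$ contains the $X$ direction, and $F_3$ contains Idle. The depth is at least $3$, so Theorem 1 gives $G(T)=O(T^{1/8})$.

*Upper bound for $\theta>0$.* We play in rounds. The loss is a maximum of linear forms, so it is subadditive, and we may measure all totals from the start of the current round. With $t$ steps left, put $\beta=\lceil t/\log^2t\rceil$ and proceed as follows.

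1. Idle for $\lceil t/2\rceil$ steps.
2. Steer $n_0=|X|$ times to return $X$ to zero.
3. Alternate the two steers until $Y\in\mathcal K$ or $\operatorname{dist}(Y,\mathcal K)\ge\sqrt\beta$. Call the second outcome a *failure*.
4. After a failure, repair until $Y$ is within distance $2$ of $\mathcal K$. This takes at most $2|Y|$ steps.

Suppose $Y$ is within $\sqrt\beta$ of $\mathcal K$. The wedge is a convex cone with nonempty interior. By the central limit theorem, $\beta$ further steers put $Y$ in $\mathcal K$ with probability at least $c$. Thus step 3 lasts more than $t/8$ steps with probability $O(t^{-2})$.

The events $n_0>t/8$ and $\max_{n\le t}|S_n|>\sqrt t\log t$ also have probability $O(t^{-2})$. The loss of a round is always at most $Ct$, so these three exceptional events cost $O(1)$. Outside them, the round fits in the available time once $t$ exceeds a constant.

Let $\tau$ be the number of steers at the end of step 3, capped at $t$. Let $p$ be the probability of a failure with no exceptional event. By (4) and Lemma 6(b),
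$$c\,p\sqrt\beta\,(\sqrt t\log t)^{\eta-1}\le\mathbb E\varphi(S_\tau)\le\mathbb E|S_{n_0}|^\eta+Ct^{\eta/6}\le Ct^{\eta/4}.$$
The last step uses $\mathbb E|S_{n_0}|^2=\mathbb En_0\le\sqrt t$. Hence $p\le Ct^{-\eta/4}\log^{3/2}t$.

Such a failure needs at most $2\sqrt t\log t$ repairs, so the conditional mean of $|Z|$ is at most $Ct^{1/4}\log^{1/2}t$. The other terms in (3) are bounded. The expected loss of the round is therefore at most $Ct^{\alpha_\theta}\log^2t$. The remaining time at least halves in each round, and the last constantly many steps cost $O(1)$. Summing over rounds proves the bound. ∎

We can now state the main result.

**Theorem 4 (Spectrum).** The set of exponents of finite communicating MOMDPs under egalitarian welfare is exactly
$$[0,\tfrac18]\cup\{\tfrac14,\tfrac12\}.$$

*Proof.* By Theorem 2(a), depths $1$ and $2$ give exponents $1/2$ and $1/4$. By Theorem 1, every other depth gives an exponent of at most $1/8$. Conversely, Theorem 2(b) realizes $1/2$ and $1/4$, and Theorem 2(c) realizes $0$. As $\theta$ ranges over $[0,\pi/2)$, Theorem 3 realizes all of $(0,1/8]$. ∎

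For a concrete example, take $\tan\theta=2\sqrt3$. All rewards and probabilities are then rational. Since $\cos2\theta=-11/13$, Niven's theorem shows that $\theta/\pi$ is irrational. So the gap of this rational one-state MOMDP has an irrational exponent.

## 8 Conclusion and Future Work

The cost of fairness on a single trajectory depends on whether the agent can correct its noise, and on the noise that those corrections create. Depth measures this. It yields an efficient reward-aware policy for any number of objectives, and it identifies the instances with the two isolated exponents.

Our constants depend on the instance, and we do not bound them polynomially in its size. At finite depth three or more, we know which exponents can occur but have no method for computing the exponent of a given instance. Theorem 3 suggests that this requires exit exponents of controlled random walks. It also remains open which rates occur below $\log\log T$, and how the classification changes under discounting or with an unknown model.

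## Appendix A: Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

The dual of the program for $v$ has optimal solutions $(h,\lambda)$, where $\lambda$ is a probability vector and
$$\lambda\cdot\bar r_e+\mathbb E[h(s')\mid e]-h(s)\le v\quad\text{for all }e=(s,a).$$
By strict complementarity [11], some dual optimum has positive slack exactly at the columns that vanish in every primal optimum. For this solution, the functional $\ell(f,y)=h\cdot f+\lambda\cdot y$ satisfies
$$\ell(u)=1,\qquad\ell(c_j)=0\ \text{ for }j\in F_1,\qquad\ell(c_j)<0\ \text{ for }j\notin F_1.$$
Applying $\ell$ to (1) gives $\mathbb Eg=\sum_{j\notin F_1}|\ell(c_j)|\,\mathbb En_j+O(1)$. This proves the second assertion.

Applying $\ell$ to the sum of the increments gives $\min_i\mathbb ER_i\le\lambda\cdot\mathbb E\mathbf R\le vT+C$. Conversely, execute an optimal flow of length $T$ and stop at the horizon. By Lemma 3, $\mathbb ER_i\ge vT-C$ for every $i$. ∎

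### A.2 Proof of Lemma 2

(a) Let $L_0$ be the whole space, and put
$$\Lambda_m=\{\lambda:(h,\lambda)\perp L_m\text{ for some }h\}.$$
These subspaces satisfy $\{0\}=\Lambda_0\subseteq\Lambda_1\subseteq\dots\subseteq\mathbf 1^\perp$. Hence $\Lambda_m=\Lambda_{m-1}$ for some $m\le d$. We show that $F_{m+1}=F_m$ for any such $m$.

Take $(h,\lambda)\perp L_m$, and choose $h'$ with $(h',\lambda)\perp L_{m-1}$. Every increment of a column of $F_m$ lies in $L_{m-1}$, so it is orthogonal to $(h',\lambda)$.

The difference $f=h-h'$ satisfies $\mathbb E[f(s')\mid e]=f(s)$ for each pair $e=(s,a)\in F_m$. Let $x$ be a circulation with support $F_m$. Flow conservation gives
$$0=\sum_ex_e\big(\mathbb E[f(s')^2\mid e]-f(s)^2\big)=\sum_ex_e\operatorname{Var}(f(s')\mid e).$$
So $f(s')=f(s)$ on every possible transition of these pairs. Their increments are therefore orthogonal to $(h,\lambda)$ as well. This shows $B_m=F_m$, and hence $F_{m+1}=F_m$.

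The sequence is thus constant from $F_d$ onward. If $F_d$ is empty then $k\le d-1$, and otherwise $k=\infty$.

(b) Membership of $j$ in $\operatorname{core}(B)$ asks for a circulation supported in $B$ with $x_j\ge1$. This is a linear feasibility problem. The remaining operations are linear algebra.

(c) Suppose $(h',\lambda')\perp L_1$ with $\lambda'\ne0$. Adding a small multiple of $(h',\lambda')$ to the solution in A.1 gives a second dual optimum with different weights. Every optimal weight vector is a supergradient of the concave function $\vartheta\mapsto v(\vartheta)$, which is differentiable almost everywhere. So $\Lambda_1=\{0\}$ for almost every $\vartheta$. The proof of (a) then gives $F_2=F_1\ne\emptyset$. ∎

### A.3 Proof of Lemma 3

Given a nonzero flow, choose a pair of positive weight at each state with positive outflow. By conservation, these states are closed under the chosen pairs. Take a recurrent class, and subtract the largest multiple of its stationary law that keeps the flow nonnegative. This removes a pair from the support, so at most $|\mathcal E|$ repetitions are needed. Each adds polynomially many bits.

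A journey reaches its target within $2|\mathcal S|$ steps with probability at least $c$, from any state. Its duration therefore has geometric tails, which gives $\|\kappa\|\le C$.

On a class with mean reward $\rho$, solve the Poisson equation $f(s)=\bar r_e-\rho+\mathbb E[f(s')\mid e]$. The reward over $m$ steps equals $m\rho$, plus a martingale with bounded increments, plus a difference of two values of $f$. There are finitely many classes and policies, so the bounds are uniform. Azuma's inequality bounds the norm $\|\cdot\|$ of the martingale by $C\sqrt m$. Summing over the classes used, and adding the travel and rounding terms, proves the lemma. ∎

### A.4 Proof of Lemma 4

Add the increments of all steps since the reset, together with $w_ic_i$ for each amount $w_i$ written off. Modulo $u$, the sum is $(\mathbf e_{s'}-\mathbf e_s,D)$, where $s$ and $s'$ are the first and last states. All but $\kappa$ bounded terms lie in $L_m$. Hence $\operatorname{dist}((0,D),L_m)\le C(1+\kappa)$.

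On $\mathbf 1^\perp$, the seminorms $y\mapsto\operatorname{dist}((0,y),L_m)$ and $y\mapsto|y-\Pi_my|$ have the same kernel $H_m$. They are therefore equivalent. ∎

### A.5 Proof of Lemma 5

(a) Let $\sigma$ be the first time that $|N_t|\ge\sqrt m$, capped at $T$. Let $U_\sigma$ count the marked steps up to $\sigma$. Since $|N_t|$ is a submartingale, $\mathbb E|N_\sigma|\le\mathbb E|N_T|$. Therefore
$$\Pr(\sigma<T)\le\frac{\mathbb E|N_T|}{\sqrt m},\qquad c\,\mathbb EU_\sigma\le\mathbb E|N_\sigma|^2\le(\sqrt m+C)\,\mathbb E|N_T|.$$
Now use $\Pr(U\ge m)\le\Pr(\sigma<T)+\mathbb EU_\sigma/m$.

(b) We have $\mathbb E|N_T|^2\ge cT$, and Azuma's inequality gives $\mathbb E|N_T|^4\le CT^2$. Apply the Paley–Zygmund inequality to $|N_T|^2$. ∎

### A.6 Proof of Lemma 6

Let $a=T^{1/6}$. Take a fixed smooth probability density supported in the unit disc, rescale it to radius $a$, and let $f$ be its convolution with $\varphi$. Then $f$ is subharmonic, and it is harmonic at distance greater than $a$ from $\mathcal K$.

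Since $\varphi$ is $\eta$-Hölder, $|f-\varphi|\le Ca^\eta$. The derivatives of the density integrate to zero, so the same property bounds all sixth derivatives of $f$ by $Ca^{\eta-6}$.

A polynomial of degree at most five has the same average over the sixth roots of unity as over the unit circle. Let $\zeta$ be a uniform sixth root. By Taylor's theorem,
$$\mathbb Ef(y+\zeta)=\frac1{2\pi}\int_0^{2\pi}f(y+e^{i\omega})\,d\omega+O(a^{\eta-6}).$$

(a) The circle average is at least $f(y)$. Over at most $T$ steps, the errors total $O(Ta^{\eta-6})=O(T^{\eta/6})$. Optional stopping and the bound on $|f-\varphi|$ give the claim.

(b) Use $\tilde f(y)=f\big(y-(a+2)/\sin\theta\big)$, which also satisfies $|\tilde f-\varphi|\le Ca^\eta$. For $y\notin\mathcal K$, the shifted point is at distance at least $a+2$ from $\mathcal K$. So $\tilde f$ is harmonic on the closed unit disc around $y$, and its circle average equals $\tilde f(y)$. The same summation gives the upper bound. ∎

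## Appendix B: Tight Examples

### B.1 Proof of Theorem 2(b)

Use one state and running totals $Y^1,\dots,Y^k\in\mathbb Z^3$. The objectives are all their coordinates and the negatives of these. Then $v=0$, and $g$ is the largest absolute coordinate.

The single action of level $1$ adds a simple random walk step to $Y^1$. Each of the six actions of level $j\ge2$ adds a chosen signed unit vector to $Y^{j-1}$ and a simple random walk step to $Y^j$. By induction, $F_m$ consists of the actions of levels $1,\dots,k+1-m$. So the depth is $k$.

Draw the walk $S^j$ of each level in advance. In $\mathbb Z^3$, a walk started at $y$ ever enters the ball of radius $r\ge1$ about the origin with probability $O(r/|y|)$ [13, Section 6.4]. Together with the central limit theorem, this gives an $\varepsilon>0$ such that, for all large $a$,
$$\Pr\big(|S^j_n|\ge2\varepsilon\sqrt a\text{ for all }n\ge a\big)\ge1-\frac1{2k^2}.$$
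Put $a_0=T/k$ and $a_{i+1}=\varepsilon\sqrt{a_i}$. With probability at least $1/2$, this event holds for all $j\le k$ and all $a\in\{a_0,\dots,a_{k-1}\}$. Assume that it does.

Some level is played at least $a_0$ times. If level $j$ is played at least $a_i$ times, then either $|Y^j|\ge a_{i+1}$, or level $j+1$ exists and is played at least $a_{i+1}$ times. After at most $k$ applications, we find $\max_j|Y^j|\ge a_k\ge cT^{2^{-k}}$. Hence every policy has $\mathbb Eg\ge cT^{2^{-k}}$. ∎

### B.2 Proof of Theorem 2(c)

For the taxi, $v=1/4$ and $F_1$ consists of the two serving actions. Here $L_1=\{0\}\times\mathbb R^2$, so the depth is infinite.

Let $Z$ be the running difference $R_1-R_2$, with final value $Z_T$. Let $U$ count the moves between neighborhoods. Since $\min(R_1,R_2)=(R_1+R_2-|Z_T|)/2$,
$$\mathbb Eg=\tfrac14\mathbb EU+\tfrac12\mathbb E|Z_T|.$$

Put $t_j=2^{4^j}$, and let $J=\Theta(\log\log T)$ be the largest index with $t_J\le T$. For $1\le j\le J$, let window $j$ run from $t_j$ remaining steps to $t_{j-1}$ remaining steps. Draw a ride coin for every step in advance.

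If the taxi does not move in window $j$, then $Z$ changes by the number of successful coins in the window. The sign of the change is fixed at the start of the window. Every atom of this binomial count is at most $C/\sqrt{t_j}$. So the probability of making no move and ending the window with $|Z|\le2t_{j-1}$ is at most
$$Ct_{j-1}/\sqrt{t_j}=C/t_{j-1}.$$
If instead the window ends with $|Z|>2t_{j-1}$, then $|Z_T|>t_{j-1}$. Markov's inequality gives
$$\Pr(\text{no move in window }j)\le\frac{C+\mathbb E|Z_T|}{t_{j-1}}.$$
Since $\sum_j1/t_{j-1}<1$, summing over windows gives $\mathbb EU\ge J-C-\mathbb E|Z_T|$. Hence $\mathbb Eg\ge(J-C)/4$ for every policy, and Lemma 1 completes the proof. ∎
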